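\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,boxed,lined]{algorithm2e}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}

\title{PairedIV: Which Regressions on Machine-Learned Variables Can Be Corrected When Fixed Effects Outnumber Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression on a machine-learned covariate with $J$ fixed effects and about $n$ randomly drawn labels. The predictions satisfy an exclusion restriction, but their errors may behave differently in every group. For an analytic inverse link $G$ with $G'>0$, we show that a number of labels independent of $J$ suffices only if $G'$ is a polynomial of degree at most two in $G$. Linear, Poisson and logistic regression meet this condition; probit regression does not. For links that meet it, we give an explicit root-$n$ estimator under boundedness and relevance conditions. For a binary covariate and prediction, we determine the minimax rate jointly in $n$, $J$ and the misclassification rate $\delta$. This rate is sharp near almost every parameter value, for small $\delta$ and unlimited unlabeled data; links of infinite algebraic degree, such as the probit, also require $n\le J^{1-\gamma}$ for a fixed $\gamma>0$. In this setting, with $n\le\sqrt J$, every link that fails the condition has an irreducible error of order $\delta^3$. Without the exclusion restriction, every link has an irreducible error of order $\delta^2$.
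\end{abstract}

\section{Introduction}

Many empirical studies now measure a covariate with a machine learning model and then enter the measurement into a regression. The model makes mistakes, so the researcher labels a small random sample by hand and uses it to correct the regression. The regression itself is often large. A study of social media posts may include a fixed effect for each of several hundred thousand authors, while only a few thousand posts are labeled. A sentiment classifier can misread each author in a different way, and for most authors there is no label with which to detect this.

Existing corrections include regression calibration and its GMM refinement \citep{fong}, analytic bias correction \citep{battaglia}, and prediction-powered or design-based estimation \citep{angelopoulos,egami}. ForestIV \citep{yang} and EnsembleIV \citep{burtch} use predictions as instrumental variables. \citet{burtch} apply one procedure to both linear and generalized linear models, and propose combining it with flexible controls as future work. Their theory treats the controls as exogenous to the generated covariate and omits them. Recent work develops validation-based corrections for linear panel models \citep{nejatbakhsh,twfe}. To our knowledge, it is not known which regressions can be corrected when the controls are too rich for the labels to reveal how the errors depend on them.

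This paper answers that question in three steps. First, we construct an estimator, \textit{PairedIV}, that creates an instrument by comparing each unit with one other, usually unlabeled, unit of its group. It applies when the inverse link solves a Riccati equation,
\begin{equation}\label{eq:riccati}
G'=v_0+v_1G+v_2G^2 .
\end{equation}
With $N$ units, $n$ expected labels and mean squared prediction error $\delta$, its mean squared error is $O(1/N+\delta/n)$ under boundedness and relevance conditions. The bound is the same for any number $J\le N/2$ of equally sized groups. Up to affine changes of variable, the solutions of \eqref{eq:riccati} are the canonical mean functions of the six quadratic-variance families of \citet{morris}: $u$, $e^u$, $e^u/(1+e^u)$, $-1/u$, $e^u/(1-e^u)$ and $\tan u$.

Second, we prove that no other analytic link allows such a guarantee, whatever the estimator. Each link has an algebraic degree $k\in\{1,2,\ldots,\infty\}$, and $k=1$ is equivalent to \eqref{eq:riccati}. For a binary covariate with a fixed small error rate and $k<\infty$, uniformly consistent estimation near a generic parameter value is possible exactly when $n\gg J^{1-1/k}$, provided that groups have at least $2k$ units. The probit and complementary log-log links have $k=\infty$ and require $J^{1-o(1)}$ labels. With unlimited unlabeled data we also find the sharp local dependence on $\delta$.

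Third, we identify what the instrumental variable assumption contributes. If it is dropped, then even the linear model cannot be estimated uniformly consistently from $n\le\sqrt J$ labels. If it is kept but the labels are used only to measure prediction errors, then only the identity and log links can be fully corrected from so few labels.

Several ingredients come from earlier work. Removing fixed effects through moment conditions is functional differencing \citep{bonhomme}, with an approximate version in \citet{dhaene}. For the logit and log links, our score rearranges familiar pairwise moments \citep{davezies,wooldridge}. The logit score is also related to the odds identities of \citet{satten} and \citet{tan}, and \citet{manuel} use instruments for misclassified exposures in matched studies. Our lower bounds use moment matching \citep{lepski,wu} and the sparse-strata idea of \citet{robinsritov}. The classification is in the spirit of \citet{chamberlain}, who singles out the logit in two-period binary panels. The obstruction here is different: our groups may be infinitely large, so every link would be easy if the covariate were observed.

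\section{PairedIV: Theory and Algorithm}

We set up the problem, derive the identity behind the instrument, and then state the algorithm. Table~\ref{tab:notation} lists the notation. The constants $c,C>0$ may change from line to line and never depend on $n,J,T$ or $\delta$. All proofs are in the appendices.

\begin{table}[!tbh]
\centering
\caption{Glossary of Notation}\label{tab:notation}
\begin{tabular}{c|l}
\hline
Notation & Definition\\
\hline
$Y$, $X$ & Outcome and true scalar covariate.\\
$Z$ & Prediction of $X$, from one learner or a whole ensemble.\\
$J$, $T$, $N=JT$ & Number of groups, units per group, and total number of units.\\
$\alpha_w$, $\beta$ & Fixed effect of group $w$ and coefficient of interest.\\
$n$, $\pi=n/N$, $\nu=n/J$ & Expected number of labels in total, per unit, and per group.\\
$\delta$ & Bound on the mean squared prediction error.\\
$G$ & Known inverse link, real analytic with $G'>0$ on an open interval $I$.\\
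\hline
\end{tabular}
\end{table}

\subsection{The Measurement Error Problem with Many Fixed Effects}

The predictor has been trained on separate data and is treated as fixed. Units are independent, and those in group $w$ have law $P_w$ for $(X,Z,Y)$. We observe the group and $(Z,Y)$ for every unit. We observe $X$ when a label indicator $L$ equals one. The indicators are independent Bernoulli$(\pi)$ variables, independent of the data. We impose the two assumptions of \citet{burtch}, written for a general link:
\begin{itemize}
\item[] Assumption I: $E_w[Y\mid X]=G(\alpha_w+\beta X)$.
\item[] Assumption II: $\Cov_w(Y,Z\mid X)=0$.
\end{itemize}
Assumption II is the exclusion restriction. Nothing connects the law of $(X,Z)$ in one group to its law in another.

\subsection{Unlabeled Neighbors as a Source of Instruments}

Let a star denote a second unit of the same group. The contrast $Z-Z^*$ is uncorrelated with every symmetric function of the pair. We therefore seek a residual whose conditional mean is symmetric in the two units, but which can be computed from just one of their labels.

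Suppose that \eqref{eq:riccati} holds. Put $v(y,y^*)=v_0+v_1(y+y^*)/2+v_2yy^*$ and $\omega^2=v_1^2-4v_0v_2$, and define
\[
K(s;y,y^*)=(y-y^*)\cosh(\omega s)-2v(y,y^*)\frac{\sinh(\omega s)}{\omega}.
\]
This is real for either sign of $\omega^2$, and is read as a limit when $\omega=0$. For linear, Poisson and logistic regression it equals, respectively,
\[
y-y^*-2s,\qquad ye^{-s}-y^*e^{s},\qquad y(1-y^*)e^{-s}-y^*(1-y)e^{s}.
\]

\begin{lemma}\label{lem:identity}
Under \eqref{eq:riccati}, let $y=G(u)$ and $y^*=G(u^*)$. For all real $s,s^*$,
\[
K(s;y,y^*)-K(s^*;y^*,y)=4\sqrt{G'(u)G'(u^*)}\,\cosh\frac{\omega(s+s^*)}2\cdot\frac1\omega\sinh\frac{\omega\{(u-s)-(u^*-s^*)\}}2 .
\]
\end{lemma}

At $s=\beta X$ and $s^*=\beta X^*$, both $u-s$ and $u^*-s^*$ equal $\alpha_w$, so the right side vanishes. It follows that
\[
E_w\big[(Z-Z^*)\,K(\beta X;Y,Y^*)\big]=0 .
\]
This moment involves neither the fixed effect nor the neighbor's label.

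\subsection{PairedIV Algorithm}

Algorithm~\ref{alg} evaluates the moment at the predictions and corrects it on the labeled units, using the augmentation of \citet{rrz}. We take $T$ even; otherwise one unit per group can be discarded.

\begin{algorithm}[tbhp]
\caption{PairedIV}\label{alg}
\KwData{Groups, $(Z_i,Y_i,L_i,L_iX_i)$ for all units, and a compact interval $B\ni\beta$}
Split each group into pairs without looking at the data; let $i^*$ be the partner of $i$\;
\ForEach{unit $i$}{
$\psi_i(t)\gets(Z_i-Z_{i^*})\big[K(tZ_i;Y_i,Y_{i^*})+\frac{L_i}{\pi}\{K(tX_i;Y_i,Y_{i^*})-K(tZ_i;Y_i,Y_{i^*})\}\big]$\;}
For each of the $M=N/2$ pairs $m=\{i,i^*\}$, set $\xi_m\gets\psi_i+\psi_{i^*}$; set $S\gets M^{-1}\sum_m\xi_m$\;
\KwOut{$\widehat\beta\in\arg\min_{t\in B}|S(t)|$ and $\widehat{se}=\{\sum_m\xi_m(\widehat\beta)^2\}^{1/2}/(M|S'(\widehat\beta)|)$.}
\end{algorithm}

We use the following regularity conditions:
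\begin{itemize}
\item \textbf{Boundedness}: $|X|,|Z|\le C$, $E_w[Y^4\mid X,Z]\le C$, and $\alpha_w+\beta X$ lies in a fixed compact subset of $I$. For the tangent link ($\omega^2<0$) we also require $|\omega tX|\le1$ for $t\in B$.
\item \textbf{Relevance}: $E_w[Z\mid X]$ is nondecreasing in $X$, and $J^{-1}\sum_w\Cov_w(X,Z)\ge c$.
\end{itemize}

\begin{theorem}\label{thm:paired}
Suppose that \eqref{eq:riccati}, Assumptions I and II, and the regularity conditions hold, and that $J^{-1}\sum_wE_w(X-Z)^2\le\delta\le C$. For every $J$ and every even $T\ge2$,
\[
E(\widehat\beta-\beta)^2\le C\Big(\frac1N+\frac{\delta}{n}\Big).
\]
If, in addition, $\beta$ is a fixed interior point of $B$, $n\delta\to\infty$, and $\Var S(\beta)\ge c(1/N+\delta/n)$, then $(\widehat\beta-\beta)/\widehat{se}\rightsquigarrow\mathcal N(0,1)$.
\end{theorem}

The covariate may be continuous or discrete, and the predictor need not be consistent.

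\section{Benchmarking against All Estimators}

We now consider an arbitrary link, with binary $X$ and $Z$. Lower bounds for this case apply to every model that contains it. Write $a=G(\alpha)$ and $b=G(\alpha+\beta)$.

\subsection{The Degree of a Link}

For $r,s\in\{0,1\}$, one labeled unit and one unlabeled neighbor give the moments
\begin{equation}\label{eq:segre}
E_w\big[(Z-Z^*)X(Y^*)^rY^s\big]=\Cov_w(X,Z)\,a^rb^s .
\end{equation}
To see this, note that for binary $Z$ Assumption II gives $E_w[Y\mid X,Z]=a+(b-a)X$, and that $E_w[(Z-Z^*)XX^*]=0$ by symmetry. Thus $j$ labels in one group estimate, up to a common factor, every element of
\[
\mathcal H_j=\{\text{polynomials in $(a,b)$ of degree at most $j$ in each variable}\}.
\]

The \textit{degree} $k$ of the link is the least $j\ge1$ such that, for every $\beta$, some nonzero $\Psi\in\mathcal H_j$ vanishes on the curve $\alpha\mapsto(G(\alpha),G(\alpha+\beta))$. If there is no such $j$, then $k=\infty$.

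For $1\le j<k$, the \textit{contact order} $e_j$ is the highest order to which $\Psi\in\mathcal H_j$ can vanish along this curve at a given point, subject to $\partial_b\Psi\ne0$ at that point. We set $e_0=1$.

\begin{lemma}\label{lem:degree}
(a) $k=1$ if and only if \eqref{eq:riccati} holds. The link $G(u)=u^{1/m}$, with $m$ a positive integer, has $k=m$. The probit and complementary log-log links have $k=\infty$.

(b) For $1\le j<k$, the contact order takes the same value at almost every $(\alpha,\beta)$, and $e_j$ denotes this value. It is nondecreasing in $j$ and satisfies $j+1\le e_j\le j(j+2)$. If $k\ge2$, then $e_1=3$.
\end{lemma}

\subsection{The Minimax Rate}\label{sec:minimax}

Fix a compact rectangle $A\times B$ with nonempty interior, such that $0\notin B$ and $a,b\in(0,1)$ on it. The range condition can be met by an affine change of $G$, which changes neither $k$ nor $e_j$. For $0<\delta\le1/2$, the \textit{binary model} consists of all $(P_w)$ that satisfy Assumptions I and II and
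\[
X,Z\in\{0,1\},\quad Y\in[0,1],\quad(\alpha_w,\beta)\in A\times B,\quad \tfrac14\le P_w(Z=1)\le\tfrac34,\quad P_w(X\ne Z)\le\delta .
\]
Let $\mathcal R=\inf_{\widehat\beta}\sup E|\widehat\beta-\beta|$ be its minimax risk.

We also allow $T=\infty$, which represents unlimited unlabeled data. In that case the researcher knows the law $Q_w$ of $(Z,Y)$ in each group, and receives an independent Poisson$(\nu)$ number of draws from each $P_w$. Define
\[
u_j=\sqrt{\frac\delta n}\Big(\frac{\delta J}{n}\Big)^{(j-1)/2},\qquad
\rho_\ell=\max_{1\le j\le\ell}\min\{\delta^{e_{j-1}},\,u_j\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\ell\le k$ be a positive integer.

(a) For every such rectangle and all $n,J,\delta$ and $T\le\infty$, we have $\mathcal R\ge c\rho_\ell$.

\noindent For almost every $(\alpha_0,\beta_0)$, every sufficiently small rectangle around it, and all sufficiently small $\delta$, the following also hold.

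(b) If $T=\infty$, and either $\ell=k$ or $n\le J^{1-1/\ell}$, then $\mathcal R\asymp\rho_\ell$.

(c) If $k<\infty$ and $T\ge2k$, then $\mathcal R\le C\sum_{j=1}^k(J^{j-1}/n^j)^{1/2}$.
\end{theorem}

Here $u_j$ is the sampling error incurred by using $j$ labels from the same group, and $\delta^{e_{j-1}}$ is the bias incurred by using fewer. The theorem determines the label requirement.

\begin{corollary}\label{cor:threshold}
Take the rectangle and $\delta$ as in Theorem~\ref{thm:minimax}(b).

(a) If $k<\infty$, $T\ge2k$ and $\delta$ is fixed, then $\mathcal R\to0$ if and only if $n/J^{1-1/k}\to\infty$.

(b) If $k=\infty$ and $\delta,\gamma>0$ are fixed, then $\mathcal R$ is bounded away from zero over all $n\le J^{1-\gamma}$.

(c) If $T=\infty$ and $n\le\sqrt J$, then $\mathcal R\asymp\min\{\delta,\sqrt{\delta/n}\}+\delta^3\,\mathbf 1\{k\ge2\}$.

\noindent In particular, for $T\ge2$, the risk tends to zero as $n\to\infty$ uniformly in $J$ if and only if \eqref{eq:riccati} holds.
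\end{corollary}

\subsection{Sensitivity to the Available Information}

PairedIV uses two things that other corrections do without. Prediction-powered and design-based methods do not assume exclusion. Regression calibration and the basic EnsembleIV transformation do not use the outcomes of labeled units. The next theorem gives the cost of each omission.

\begin{theorem}\label{thm:ingredients}
Fix any rectangle as in Section~\ref{sec:minimax}. Let $T=\infty$ and $n\le\sqrt J$, and let $\delta$ be sufficiently small. The minimax risk is of order $\min\{\delta,\sqrt{\delta/n}\}+\delta^2$ in each of the following cases:

(a) Assumption II is removed from the binary model, and the link is arbitrary.

(b) Labeled draws reveal only $(X,Z)$ and the group, and $G''/G'$ is not constant.
\end{theorem}

The ratio $G''/G'$ is constant exactly for the identity and log links, up to affine changes. For those links the estimator in Theorem~\ref{thm:minimax}(b) does not use labeled outcomes. Table~\ref{tab:floor} collects the results.

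\begin{table}[!tbh]
\centering
\caption{Order of the Error Added to $\min\{\delta,\sqrt{\delta/n}\}$ in the Setting of Corollary~\ref{cor:threshold}(c)}\label{tab:floor}
\begin{tabular}{l|c|c|c}
\hline
Link & Full information & No labeled outcomes & No exclusion\\
\hline
Identity, log & $0$ & $0$ & $\delta^2$\\
Logit and other solutions of \eqref{eq:riccati} & $0$ & $\delta^2$ & $\delta^2$\\
Probit and all other analytic links & $\delta^3$ & $\delta^2$ & $\delta^2$\\
\hline
\end{tabular}
\end{table}

\subsection{Nonparametric Controls}

The same dichotomy applies when the group is replaced by a general control $W$ and $\alpha_w$ by an unknown function $\alpha(W)$. Write $K(s;y,y^*)=K_0(s;y)+K_1(s;y)y^*$ and $m_U(W)=E[U\mid W]$. Averaging over the neighbor gives the score
\begin{equation}\label{eq:dml}
K_0(tX;Y)\{Z-m_Z(W)\}+K_1(tX;Y)\{Zm_Y(W)-m_{ZY}(W)\}.
\end{equation}
All three regressions in \eqref{eq:dml} can be learned without labels.

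\begin{corollary}\label{cor:dml}
Suppose that there are $n$ i.i.d.\ labeled draws of $(X,Z,Y,W)$.

(a) Assume \eqref{eq:riccati}. Let Assumptions I and II and the regularity conditions hold given $W$, with the average over groups replaced by an expectation. If $m_Z,m_Y,m_{ZY}$ are estimated from independent data with root mean squared error at most $r$, then the minimizer over $B$ of the absolute sample mean of \eqref{eq:dml} satisfies $E|\widehat\beta-\beta|\le C(n^{-1/2}+r)$.

(b) Assume that \eqref{eq:riccati} fails. Let $W$ be uniform on $[0,1]$, with conditional laws in the binary model that depend measurably on $W$. Then the minimax risk is at least $c\delta^3$ for every $n$, even if the law of $(Z,Y,W)$ is known.
\end{corollary}

\section{Discussion}

When fixed effects far outnumber labels, the link decides whether prediction error can be removed. The exclusion restriction also takes on a larger role. In linear and logistic models it replaces a requirement of more than $\sqrt J$ labels by one that does not involve $J$. For the probit link full correction from few labels is impossible, although a third-order error may be tolerable when the classifier is accurate.

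The results have limits. The lower bounds concern randomly drawn labels, and estimators that see the raw features only through the prediction. A researcher who can concentrate labels in a few groups is outside their scope. The matching upper bounds for general links are local and are proved for binary covariates. We have not studied efficiency constants or numerical performance. Sharp rates for continuous covariates under general links, and for several crossed sets of fixed effects, remain open.

\appendix

\section{Statistical Properties of PairedIV}\label{ap:paired}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Put $\ch\tau=\cosh(\omega\tau/2)$ and $\sh\tau=2\sinh(\omega\tau/2)/\omega$. Then $\sh'=\ch$, $\ch'=\omega^2\sh/4$ and $\ch^2-\omega^2\sh^2/4=1$.

Fix $u^*$ and regard $x=y-y^*$ as a function of $\tau=u-u^*$. With $h_0=G'(u^*)$ and $h_1=v_1+2v_2y^*$, we have
\[
x'=h_0+h_1x+v_2x^2,\qquad v(y,y^*)=h_0+h_1x/2,\qquad\omega^2=h_1^2-4v_2h_0 .
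\]
Differentiating $F=x\ch\tau-v(y,y^*)\sh\tau$ gives $F'=(h_1/2+v_2x)F$. Since $F(0)=0$, it follows that $F\equiv0$. Hence
\begin{equation}\label{eq:flow}
y-y^*=\Lambda\sh\tau,\qquad v(y,y^*)=\Lambda\ch\tau
\end{equation}
for a continuous function $\Lambda$. It satisfies $\Lambda^2=v(y,y^*)^2-\omega^2x^2/4=G'(u)G'(u^*)>0$ and $\Lambda(0)=h_0>0$, so $\Lambda$ is the positive square root.

By the sum-to-product formulas, the left side of the lemma equals
\[
2\ch(s+s^*)\big\{(y-y^*)\ch(s-s^*)-v(y,y^*)\sh(s-s^*)\big\}.
\]
By \eqref{eq:flow}, this is $2\Lambda\ch(s+s^*)\sh(\tau-s+s^*)$.
\end{proof}

The next lemma is used in all of our bounds for estimating equations.

\begin{lemma}\label{lem:root}
Let $\widehat\beta$ minimize $|S|$ over a compact interval that contains $\beta$. Suppose that a function $\bar S$ satisfies $|\bar S(\beta)|\le\epsilon$ and $|\bar S(t)|\ge c|\beta-t|-\epsilon$ on that interval. Then
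\begin{equation}\label{eq:root}
c|\widehat\beta-\beta|\le2\epsilon+2\sup|S-\bar S| .
\end{equation}
If $S-\bar S$ is continuously differentiable, and it and its derivative have second moments at most $r^2$ at every $t$, then $E\sup|S-\bar S|^2\le Cr^2$.
\end{lemma}

\begin{proof}
Let $D=\sup|S-\bar S|$. Then $|\bar S(\widehat\beta)|\le|S(\widehat\beta)|+D\le|S(\beta)|+D\le\epsilon+2D$, which gives \eqref{eq:root}. The second claim follows from $D\le|(S-\bar S)(\beta)|+\int|(S-\bar S)'|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paired}]
Let $\zeta(x)=E_w[Z\mid X=x]$. The function $K$ is affine in each outcome, and Assumption II gives $E_w[ZY\mid X]=\zeta(X)G(\alpha_w+\beta X)$. Average over the label indicators, condition on $(X,X^*)$, and apply Lemma~\ref{lem:identity}. For a pair in group $w$, this gives
\[
E\xi_m(t)=(\beta-t)\,E_w\big[\{\zeta(X)-\zeta(X^*)\}(X-X^*)H\big],
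\]
where
\[
H=2\Lambda\cosh\frac{\omega t(X+X^*)}2\cdot\frac{\sinh z}{z},\qquad z=\frac{\omega(\beta-t)(X-X^*)}2 .
\]
We have $c\le H\le C$. When $\omega^2<0$, this is because the two hyperbolic factors become $\cos x_1$ and $\sin x_2/x_2$ with $|x_1|\le1$ and $|x_2|\le2$. The factor multiplying $H$ is nonnegative and has mean $2\Cov_w(X,Z)$. Therefore
\begin{equation}\label{eq:mean}
\bar S(t):=ES(t)=(\beta-t)\Gamma(t),\qquad c\le\Gamma(t)\le C .
\end{equation}

Uniformly in $t\in B$, the score $\psi_i$ and its first two derivatives are bounded by
\[
C(1+|Y_i|)(1+|Y_{i^*}|)(1+L_i|X_i-Z_i|/\pi).
\]
With $r^2=1/N+\delta/n$, it follows that for $l=0,1,2$,
\begin{equation}\label{eq:moments}
M^{-2}\sum_mE\sup_t\xi_m^{(l)}(t)^2\le Cr^2,\qquad M^{-4}\sum_mE\xi_m(\beta)^4\le C(N^{-3}+\delta n^{-3}).
\end{equation}
The pairs are independent, so Lemma~\ref{lem:root} with $\epsilon=0$ gives the risk bound.

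Now let $s^2=\Var S(\beta)\ge cr^2$. Each $\xi_m(\beta)$ has mean zero. By \eqref{eq:moments}, the Lyapunov ratio is $O(1/N+1/(n\delta))$, which tends to zero. Hence $S(\beta)/s\rightsquigarrow\mathcal N(0,1)$ and, by Chebyshev's inequality, $M^{-2}\sum_m\xi_m(\beta)^2/s^2\to1$ in probability. Consistency of $\widehat\beta$ and \eqref{eq:moments} give
\[
M^{-2}\sum_m\{\xi_m(\widehat\beta)-\xi_m(\beta)\}^2=o_p(s^2),\qquad\sup|S'-\bar S'|=O_p(r).
\]
By \eqref{eq:mean}, $S$ changes sign on $B$ with probability tending to one, and then $S(\widehat\beta)=0$. Also, $\bar S''$ is bounded and $\bar S'(\beta)=-\Gamma(\beta)$. The mean value theorem and Slutsky's theorem complete the proof.
\end{proof}

\section{Geometry of Links}\label{ap:geometry}

We regard elements of $\mathcal H_j$ as analytic functions on the convex set $\Omega=\{(\alpha,\beta):\alpha,\alpha+\beta\in I\}$. Wronskians are taken in $\alpha$. We use two standard facts. Analytic functions on an interval are linearly dependent exactly when their Wronskian vanishes identically. A nonzero analytic function on $\Omega$ vanishes only on a null set.

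\begin{proof}[Proof of Lemma~\ref{lem:degree}]
(a) Under \eqref{eq:riccati}, equation \eqref{eq:flow} gives $(b-a)\ch\beta-v(b,a)\sh\beta=0$. This polynomial is nonzero, because its antisymmetric and symmetric parts cannot both vanish. So $k=1$.

Conversely, let $k=1$. For each $\beta$, the relation makes $b$ a nonconstant M\"obius function of $a$ on some interval. The Schwarzian derivative $G'''/G'-\frac32(G''/G')^2$ is invariant under M\"obius maps. By analyticity it therefore takes the same value at $\alpha$ and $\alpha+\beta$ throughout $\Omega$, so it is constant. Write $G'=f(G)$ with $f>0$. The Schwarzian equals $ff''-(f')^2/2$, whose derivative is $ff'''$. Hence $f'''=0$, which is \eqref{eq:riccati}.

For $G(u)=u^{1/m}$, the curve satisfies $b^m-a^m-\beta=0$. For $\beta\ne0$ this polynomial is irreducible, by Eisenstein's criterion at a simple root of $a^m+\beta$. By B\'ezout's theorem it divides every polynomial that vanishes on the curve. Thus $k=m$.

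For the probit link with $\beta>0$, let $\alpha\to-\infty$. Then $a\to0$, $b/a\to\infty$ and $\log b/\log a\to1$. In a nonzero polynomial, consider the monomials $a^rb^s$ of least total degree, and among them the one with greatest $s$. It dominates all other terms, so the polynomial does not vanish on the curve.

For the complementary log-log link, $1-b=(1-a)^{e^\beta}$. When $e^\beta$ is irrational, the functions $(1-a)^r(1-b)^s$ are distinct powers of $1-a$ and are therefore independent.

(b) Let $j<k$ and $d=(j+1)^2$. The Wronskian $\mathrm{Wr}_j$ of the monomials in $\mathcal H_j$ is not identically zero. At a point where it is nonzero, the values $\partial_\alpha^l\Psi$ for $0\le l<d$ can be prescribed freely and determine $\Psi$. Cramer's rule also gives coefficients $c_l$, with $c_l\mathrm{Wr}_j$ analytic on $\Omega$, such that
\begin{equation}\label{eq:operator}
\partial_\beta\Psi=\sum_{l<d}c_l(\alpha,\beta)\,\partial_\alpha^l\Psi\qquad\text{for all }\Psi\in\mathcal H_j .
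\end{equation}
Note that $\partial_\beta\Psi=G'(\alpha+\beta)\partial_b\Psi$.

Let $e$ be the largest index with $c_e\not\equiv0$. At almost every point, $\mathrm{Wr}_j\ne0$ and $c_e\ne0$. At such a point, vanishing to order greater than $e$ forces $\partial_b\Psi=0$. On the other hand, the element with $\partial_\alpha^l\Psi=\mathbf 1\{l=e\}$ vanishes to order $e$ and has $\partial_b\Psi\ne0$. Thus $e_j=e\le d-1=j(j+2)$. Monotonicity follows from $\mathcal H_j\subset\mathcal H_{j+1}$.

Write the curve locally as $b=h(a)$, with $h'>0$. Subtracting from $b$ the Taylor polynomial of $h$ of degree $j$ shows that $e_j\ge j+1$. Finally, with $x=a-a_0$, the polynomial
\[
\{b-h(a_0)\}\Big\{1-\frac{h''(a_0)}{2h'(a_0)}x\Big\}-h'(a_0)x
\]
lies in $\mathcal H_1$, has $\partial_b\Psi=1$ at the point, and vanishes to order at least three. So $e_1=3$.
\end{proof}

Away from $\beta=0$, define $\mathcal V_j=(b-a)^{-j}\mathcal H_j$. This space contains the constants and is spanned by the products of at most $j$ elements of $\mathcal V_1$.

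\begin{lemma}\label{lem:regular}
Almost every $(\alpha_0,\beta_0)$ has, for each finite $j$ with $1\le j\le k$, a neighborhood on which the following hold.

(a) If $j<k$, the Wronskian of $\mathcal V_j$ is nonzero, and $\partial_\beta$ acts on $\mathcal V_j$ as a differential operator in $\alpha$ of order $e_j$ with analytic coefficients.

(b) There are elements $\phi_{s,t}\in\mathcal V_j$, depending analytically on $(s,t)$, such that
\[
\phi_{s,t}(\alpha,\beta)=(\beta-t)\{1+O(|\alpha-s|+|\beta-t|)\}+O(|\alpha-s|^{e_j}).
\]
The last term is absent if $j=k$.
\end{lemma}

\begin{proof}
Let $j<k$. Multiplication by $(b-a)^{-j}$ preserves both the nonvanishing of the Wronskian and the order of \eqref{eq:operator}, which proves (a). For (b), take $\Psi$ with $\partial_\alpha^l\Psi(s,t)=\mathbf 1\{l=e_j\}$ for $l<d$. Divide it by $(b-a)^j$, and rescale so that the $\beta$-derivative at $(s,t)$ is one. Taylor's theorem gives the expansion.

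Let $j=k$. List the monomials $m_1,m_2,\ldots$ of $\mathcal H_k$ in order of increasing power of $b$. Let $p$ be the first index for which the Wronskian of $m_1,\ldots,m_p$ vanishes on all of $\Omega$. Powers of $a$ are independent, so $m_p$ contains $b$.

Near any point where the Wronskian $\mathrm{Wr}$ of $m_1,\ldots,m_{p-1}$ is nonzero, Cramer's rule gives a polynomial $\Psi_t=m_p-\sum_{i<p}\gamma_i(t)m_i$. It has analytic coefficients and vanishes on the curve with $\beta=t$. The polynomial $\partial_b\Psi_t$ is a nonzero combination of $m_1,\ldots,m_{p-1}$, so it does not vanish identically on that curve. Therefore $\mathrm{Wr}\cdot\partial_b\Psi_\beta$, which extends analytically to $\Omega$, is nonzero almost everywhere. Near such a point, divide $\Psi_t$ by $(b-a)^k$ and rescale as before.
\end{proof}

\section{Lower Bounds}\label{ap:lower}

The main step is to conceal a change in $\beta$ by reweighting fixed effects that lie in a short interval.

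\begin{lemma}\label{lem:match}
Let $\mathcal V$ be a $d$-dimensional space of functions analytic near $(\alpha_0,\beta_0)$. Suppose that it contains the constants and has nonzero Wronskian at that point. Suppose also that $\partial_\beta$ acts on $\mathcal V$ as a differential operator in $\alpha$ with bounded coefficients and order at most $e$, where $1\le e<d$. This last condition always holds with $e=d-1$.

For small $\eta$ and $0\le\Delta\le c\eta^e$, there are probability measures $\mu_0,\mu_1$ on $[\alpha_0,\alpha_0+\eta]$ such that
\[
\mathcal D(F):=\int F(\alpha,\beta_0+\Delta)\,d\mu_1-\int F(\alpha,\beta_0)\,d\mu_0
\]
vanishes for $F\in\mathcal V$ and satisfies $|\mathcal D(F)|\le C\Delta\|F\|_{C^d}$ for every smooth $F$.
\end{lemma}

\begin{proof}
Take nodes $x_i=\alpha_0+i\eta/d$ for $1\le i\le d$. For a fixed basis of $\mathcal V$ and a given $\beta$, form the matrix of divided differences of orders $0,\ldots,d-1$ at these nodes. As $\eta\to0$ and $\beta\to\beta_0$, it tends to the Wronskian matrix with row $l$ divided by $l!$. Its inverse is therefore uniformly bounded. So any values at the nodes are interpolated by a unique element of $\mathcal V$, whose coefficients are at most $C$ times the largest of their divided differences.

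Let $\phi_m^\beta\in\mathcal V$ satisfy $\phi_m^\beta(x_i,\beta)=\mathbf 1\{i=m\}$. Its coefficients are $O(\eta^{1-d})$. Its difference from the corresponding Lagrange polynomial has $d$ zeros, and has $d$th derivative $O(\eta^{1-d})$. By Rolle's theorem, the $l$th derivative of this difference is $O(\eta^{1-l})$ on the interval. Thus $|\partial_\alpha^l\phi_m^\beta|\le C\eta^{-l}$ for $l<d$.

Let $\partial_2$ denote differentiation in the second argument, with the element of $\mathcal V$ held fixed. The assumption on the operator gives $|\partial_2\phi_m^\beta(x_i,\beta)|\le C\eta^{-e}$. Define weights by the linear differential equation
\[
p_m'(\beta)=-\sum_ip_i(\beta)\,\partial_2\phi_m^\beta(x_i,\beta),\qquad p_m(\beta_0)=1/d .
\]
By Gr\"onwall's inequality, they remain positive for $0\le\beta-\beta_0\le c\eta^e$.

For a smooth $F$, let $\phi_F^\beta=\sum_mF(x_m,\beta)\phi_m^\beta$ be its interpolant. Then
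\[
\frac{d}{d\beta}\sum_ip_i(\beta)F(x_i,\beta)=\sum_ip_i(\beta)\,\big(\partial_2F-\partial_2\phi_F^\beta\big)(x_i,\beta).
\]
If $F\in\mathcal V$, then $\phi_F^\beta=F$ and the derivative is zero. In particular, the weights sum to one. In general the coefficients of $\phi_F^\beta$ are $O(\|F\|_{C^d})$, and hence so is the derivative. Let $\mu_0$ and $\mu_1$ carry the weights $p_i(\beta_0)$ and $p_i(\beta_0+\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
\textit{A family with a common unlabeled law.} Choose an interior point $(\alpha_0,\beta_0)$ as in Lemma~\ref{lem:regular}, and any $p_0\in[1/3,2/3]$. Under a base law $P^0$, let $X$ be Bernoulli$(p_0)$ and let $Y$ given $X$ be Bernoulli$(G(\alpha_0+\beta_0X))$. Obtain $Z$ by flipping $X$ independently with probability $\delta/2$.

Let $Q$ be the resulting law of $(Z,Y)$, and let $q_z=E^0[Y\mid Z=z]$. Define $P^{\alpha,\beta}$ by keeping the law of $Z$ and setting
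\[
P^{\alpha,\beta}(X=1\mid Z=z)=\frac{q_z-a}{b-a},\qquad P^{\alpha,\beta}(Y=1\mid X,Z)=a+(b-a)X .
\]
Then $P^{\alpha_0,\beta_0}=P^0$, and $(Z,Y)$ has law $Q$ for all $(\alpha,\beta)$. The eight cell probabilities belong to $\mathcal V_1$, and their derivatives are bounded uniformly in $\delta$. Take $\eta=c\delta$. When $|\alpha-\alpha_0|,|\beta-\beta_0|\le\eta$, all cells have probability at least $c\delta$ and the law belongs to the binary model.

Within this family, neither the unlabeled units nor the laws $Q_w$ carry information. We construct two priors whose values of $\beta$ differ by $\Delta$, and whose data laws have Kullback--Leibler divergence at most $1/2$. Pinsker's inequality and Le Cam's two-point bound then give $\mathcal R\ge\Delta/4$.

\textit{The term $j=1$.} Give all groups the law $P^0$, or give all groups the law $P^{\alpha_0,\beta_0+\Delta}$. The divergence is at most $Cn\Delta^2/\delta$. So we may take $\Delta=c\min\{\delta,u_1\}$.

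\textit{The terms $2\le j\le\ell$.} If $\nu>\delta$, then $u_j\le u_1$ and the first term already dominates. Suppose that $\nu\le\delta$. Apply Lemma~\ref{lem:match} to $\mathcal V_{j-1}$, with $\Delta\le c\delta^{e_{j-1}}$. Under prior $i\in\{0,1\}$, set $\beta=\beta_0+i\Delta$ and draw the $\alpha_w$ independently from $\mu_i$.

Consider a group with $r$ labels. Each of its $8^r$ possible labeled samples has probability at least $(c\delta)^r$ under either prior. The two probabilities differ by $\mathcal D(F)$, where $F$ is a product of $r$ cell probabilities. If $r<j$, then $F\in\mathcal V_{j-1}$ and the difference is zero. Otherwise $\|F\|_{C^d}\le C^r$, so the difference is at most $C^r\Delta$.

For finite or infinite $T$, the probability of having $r$ labels is at most $\nu^r/r!$. The groups are independent under each prior, and the Kullback--Leibler divergence is at most the $\chi^2$ divergence. The total divergence is therefore at most
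\[
J\Delta^2\sum_{r\ge j}\frac{(C\nu/\delta)^r}{r!}\le CJ\Delta^2\Big(\frac\nu\delta\Big)^j=\frac{C\Delta^2}{u_j^2}.
\]
So we may take $\Delta=c\min\{\delta^{e_{j-1}},u_j\}$.
\end{proof}

\section{Matching Upper Bounds}\label{ap:upper}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
\textit{Initial values.} In a given group, write $q_z=E_w[Y\mid Z=z]$. These numbers are known, lie between $a$ and $b$, and satisfy $|q_0-a|,|q_1-b|\le4\delta$. Put $s_w=G^{-1}(q_0)$, and let $t_0=G^{-1}(q_1)-G^{-1}(q_0)$, computed in the first group. Then $|s_w-\alpha_w|,|t_0-\beta|\le C_0\delta$. In particular, $\mathcal R\le C\delta$.

\textit{Unbiased estimation of $\mathcal V_j$.} Consider the statistics
\[
g_1=\frac{X(1-Z)}{Q_w(Z=0)},\qquad g_2=\frac{(1-X)Z}{Q_w(Z=1)},\qquad g_3=Yg_1 .
\]
They are bounded by $4$ and vanish unless $X\ne Z$. Their means are $\theta_1=(q_0-a)/(b-a)$, $\theta_2=(b-q_1)/(b-a)$ and $\theta_3=b\theta_1$. Hence
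\[
\frac1{b-a}=\frac{1-\theta_1-\theta_2}{q_1-q_0},\quad
\frac a{b-a}=\frac{q_0}{b-a}-\theta_1,\quad
\frac b{b-a}=\frac{q_1}{b-a}+\theta_2,\quad
\frac{ab}{b-a}=\frac{q_0b}{b-a}-\theta_3 .
\]
Since $|q_1-q_0|\ge c$, every basis element $a^rb^s/(b-a)^j$ of $\mathcal V_j$ is a polynomial in $\theta$ of degree at most $j$, with known bounded coefficients.

Estimate $\theta_{i_1}\cdots\theta_{i_p}$ by summing $g_{i_1}\cdots g_{i_p}$ over ordered $p$-tuples of distinct labeled units of the group, and dividing by $\nu^p$. The factorial moments of the Poisson law show that this estimator is unbiased. In its second moment, disjoint tuples contribute exactly the squared mean. Tuples that share $m\ge1$ units contribute at most $C(\delta/\nu)^m$, because each shared unit must be misclassified. Each basis element therefore has an unbiased estimator with variance at most $C\sum_{m=1}^j(\delta/\nu)^m$.

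\textit{The estimator.} For $1\le j\le\ell$, let $S(t)$ be the average over groups of the resulting estimators of $\phi_{s_w,t}(\alpha_w,\beta)$. Minimize $|S(t)|$ over $|t-t_0|\le C_0\delta$. By Lemma~\ref{lem:regular}(b),
\[
ES(t)=(\beta-t)\{1+O(\delta)\}+O(\delta^{e_j}),
\]
where $\delta^{e_k}$ is read as zero. The variances of $S(t)$ and $S'(t)$ are at most $CJ^{-1}\sum_{m=1}^j(\delta/\nu)^m=C\sum_{m=1}^ju_m^2$. Lemma~\ref{lem:root}, together with the initial value $t_0$ for $j=0$, gives
\[
\mathcal R\le C\min_{0\le j\le\ell}\Big\{\delta^{e_j}+\sum_{m=1}^ju_m\Big\}.
\]

Take the largest $j\le\ell$ such that $u_m\le\delta^{e_{m-1}}$ for all $1\le m\le j$. These $u_m$ are at most $\rho_\ell$. It remains to bound the bias. If $j<\ell$, then $u_{j+1}>\delta^{e_j}$, so $\delta^{e_j}\le\rho_\ell$. If $j=\ell=k$, there is no bias. If $j=\ell<k$, then $n\le J^{1-1/\ell}$ gives $u_\ell\ge\delta^{\ell/2}\ge\delta^{e_{\ell-1}}$, so $\delta^{e_\ell}\le\delta^{e_{\ell-1}}\le\rho_\ell$. Part (a) supplies the matching lower bound.
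\end{proof}

For the identity and log links, $b$ is an affine function of $a$. The relation $\Psi_t$ then has no $ab$ term, so this estimator does not use $g_3$ or any labeled outcome.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(c)]
For $T=\infty$, apply part (b) with $\ell=k$. Otherwise, form $m=\lfloor T/2\rfloor\ge k$ disjoint ordered pairs in each group. Let $\kappa_w=\Cov_w(X,Z)$, which is at least $3/16-\delta\ge1/8$.

By \eqref{eq:segre}, the statistic $(L/\pi)(Z-Z^*)X(Y^*)^rY^s$ has mean $\kappa_wa^rb^s$ for $r,s\in\{0,1\}$. Every monomial of $\mathcal H_k$ is a product of $k$ factors from $\{1,a,b,ab\}$. Averaging the corresponding products over ordered $k$-tuples of distinct pairs estimates $\kappa_w^k$ times that monomial without bias.

Two random tuples share $j$ pairs with probability $O(m^{-j})$. Their covariance is then $O(\pi^{-j})$, and it is zero if $j=0$. Since $m\pi\ge\nu/3$, the variance of the average is at most $C\sum_{j=1}^k\nu^{-j}$.

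Let $S(t)$ average over groups the resulting estimators of $\kappa_w^k(b-a)^k\phi_{\alpha_0,t}(\alpha_w,\beta)$. The factor $\kappa_w^k(b-a)^k$ has a constant sign and is bounded away from zero. On a small rectangle, Lemma~\ref{lem:regular}(b) therefore gives $ES(\beta)=0$ and $|ES(t)|\ge c|\beta-t|$ for $t\in B$. Apply Lemma~\ref{lem:root}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For (a), the lower bound tends to zero only if $u_k\to0$, that is, $n/J^{1-1/k}\to\infty$. Under this condition, every term in Theorem~\ref{thm:minimax}(c) tends to zero. For (b), take $\ell\ge1/\gamma$, so that $\rho_\ell\ge\delta^{e_{\ell-1}}$. For (c), take $\ell=\min\{k,2\}$, and use $e_1=3$ and $u_2=\delta\sqrt J/n\ge\delta$. The last statement follows from (a), Theorem~\ref{thm:minimax}(a) with $\ell=2$, and Lemma~\ref{lem:degree}(a).
\end{proof}

\section{Other Information Structures}

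\begin{proof}[Proof of Theorem~\ref{thm:ingredients}]
\textit{Lower bounds.} The bound $c\min\{\delta,u_1\}$ continues to hold, since each case enlarges the model or removes data. For the other term, it suffices to find a family with unlabeled law $Q$ whose observable cell probabilities lie in a three-dimensional space satisfying Lemma~\ref{lem:match}. The argument of Appendix~\ref{ap:lower}, with $j=2$ and $e=2$, then gives $c\min\{\delta^2,u_2\}=c\delta^2$.

For (b), use the family $P^{\alpha,\beta}$. The probabilities of the four $(X,Z)$ cells lie in $(b-a)^{-1}\mathrm{span}\{1,a,b\}$. The Wronskian of $1,a,b$ is
\[
G'(\alpha)G'(\alpha+\beta)\big\{(G''/G')(\alpha+\beta)-(G''/G')(\alpha)\big\}.
\]
It is not identically zero, so it is nonzero at some interior point of the rectangle.

For (a), start from $P^0$ at any interior point. Let $q=E^0Y=(1-p_0)a_0+p_0b_0$, where $(a_0,b_0)$ is the value of $(a,b)$ at that point. Define
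\[
p=\frac{q-a}{b-a},\qquad d_1=pb-p_0b_0,\qquad d_0=p-p_0-d_1 .
\]
For $y=0,1$, move signed mass $d_y$ from the cell $(X,Z,Y)=(0,0,y)$ to the cell $(1,0,y)$. The law of $(Z,Y)$ is unchanged. We now have $P(X=1)=p$, $P(X=1,Y=1)=pb$ and $P(X=0,Y=1)=q-pb=(1-p)a$, so Assumption I holds. The bounds on cells, derivatives and misclassification hold as before.

The cell probabilities lie in $\mathrm{span}\{1,p,pb\}$. Multiplying this space by $(b-a)/\{(a-q)(b-q)\}$ gives $\mathrm{span}\{1,(a-q)^{-1},(b-q)^{-1}\}$. With primes denoting derivatives in $\alpha$, its Wronskian vanishes exactly when
\[
\frac{a''}{a'}-\frac{2a'}{a-q}=\frac{b''}{b'}-\frac{2b'}{b-q}.
\]
At the base point, this equation has at most two solutions $q$. Choose $p_0\in[1/3,2/3]$ to avoid them. This choice does not depend on $\delta$.

\textit{Upper bounds.} In each case, $\beta=G^{-1}(b)-G^{-1}(a)$ is a known smooth function of $Q_w$ and a vector $\theta$ of two means. These are means of bounded statistics that vanish when $X=Z$, so $|\theta|\le C\delta$.

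In (a), take $\theta=(E_w[X-Z],E_w[(X-Z)Y])$, and use $b=E_w[XY]/E_w[X]$ and $a=E_w[(1-X)Y]/E_w[1-X]$. In (b), take $(\theta_1,\theta_2)$ from Appendix~\ref{ap:upper}, and solve $q_0=a+(b-a)\theta_1$ and $q_1=b-(b-a)\theta_2$.

For small $\delta$, the function has bounded derivatives of order two on the segment from $0$ to $\theta$. Evaluating it at $0$ gives an error of $O(\delta)$. Alternatively, linearize it at $0$, estimate the linear term without bias, and average over groups. This gives bias $O(\delta^2)$ and variance $O(\delta/n)$. Use the better of the two estimators.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dml}]
(a) With the true regressions, the mean of \eqref{eq:dml} is $E[(Z-Z^*)K(tX;Y,Y^*)]$, where the starred unit is an independent copy given $W$. By the argument for \eqref{eq:mean}, it equals $(\beta-t)\Gamma(t)/2$ with $\Gamma\ge c$. By Lemma~\ref{lem:root}, the sample mean has expected uniform deviation $O(n^{-1/2})$. The Cauchy--Schwarz inequality shows that estimating the regressions adds $O(r)$ to this deviation. Apply \eqref{eq:root}.

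(b) Divide $[0,1]$ into $J\ge n^2$ equal intervals and treat them as groups. Use the two priors of Appendix~\ref{ap:lower} with $j=2$ and $\Delta=c\delta^3$. The law of $(Z,Y,W)$ is the same under all of their members. With probability at least $1/2$, no interval receives two labels. On that event, the two laws of the labeled data coincide. Their total variation distance is therefore at most $1/2$, and the risk is at least $\Delta/4$.
\end{proof}

\end{document}
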